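# k-Clustering with Fair Outliers: Lower Bounds and a Fourth-Root Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-clustering with fair outliers, each category of points has its own outlier budget. Almanza, Epasto, Panconesi and Re gave a constant approximation that exceeds the budgets by a factor of $3k+2$. We ask how far this factor can be lowered, as a function of $k$, when the number of categories is unrestricted.

Under the Exponential Time Hypothesis, we prove that no polynomial-time algorithm achieves a factor $k^\delta$, for some absolute constant $\delta>0$, whatever its approximation of the cost. We then construct instances on which sum-of-squares relaxations of superpolynomial size lose a factor $k^{1/4-\epsilon}$. Finally, we attain the exponent $1/4$. For $k$-median and $k$-means in any metric, we give a randomized constant approximation that runs in expected polynomial time and exceeds the budgets by a factor $O(k^{1/4}\log^4 k)$.

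**Keywords:** clustering; outliers; fairness; hardness of approximation; sum of squares; containers.

## 1 Introduction

A clustering algorithm that may discard outliers can end up discarding most of a small group. To prevent this, Almanza et al. [2] studied *$k$-clustering with fair outliers*: the points have colors, and at most $z_a$ points of color $a$ may be discarded. With exact budgets, no finite approximation is possible unless P = NP. Their algorithm FairClout therefore discards up to $(3k+2)z_a$ points of each color and achieves constant approximation of the cost. We call such a multiplier the *violation*.

To our knowledge, $3k+2$ is still the best published violation that holds in general metrics and does not depend on the number of colors. Known hardness results exclude a constant violation [11]. We show that the right dependence on $k$ is, under a standard hypothesis, polynomial but far from linear.

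Our first result is that, under the Exponential Time Hypothesis (ETH), polynomial time requires violation $k^{\Omega(1)}$. This holds on the real line, for any approximation of the cost, and when all colors have the same size and budget.

Our second result is unconditional and gives an explicit exponent. We construct instances that need violation $k^{1/4-\epsilon}$ to reach cost zero, although the sum-of-squares (SoS) relaxation of degree $(\log n)^{1+\Omega(\epsilon)}$ reaches cost zero with exact budgets.

Our third result is an algorithm, FairSieve, with constant approximation and violation $O(k^{1/4}\log^4k)$. The basic linear program cannot give this, since its gap is at least $\sqrt k$ [8]. The main idea is to learn from a failure of randomized rounding. From a failed sample we extract a large region of the input in which all feasible choices lie inside polynomially many small sets. Searching these sets gives either a good partial solution or a cutting plane.

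The exponent $1/4$ is optimal for SoS of logarithmic degree. Against arbitrary polynomial-time algorithms we prove only an unspecified positive exponent. Both lower bounds use a number of colors exponential in a power of $k$.

*Road map.* Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the lower bounds, Section 5 presents FairSieve, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

*Fair outliers.* Anegg et al. [3] proved the hardness of exact budgets, and used round-or-cut for colorful $k$-center. For $k$-median with $c$ colors, Dabas, Khuller and Rivkin [7] obtain approximation $4(1+c/\epsilon)$ with violation $c+\epsilon$. Agrawal et al. [1] give algorithms parameterized by $k$ and the total number of outliers.

*Robust selection.* The zero-cost case of our problem is the min-max selecting items problem, with colors as scenarios. It has no constant approximation unless P = NP [11]. Doerr [8] gave an $O(\log c/\log\log c)$-approximation, and an instance with $t^2$ items and LP gap $t$. Turning tuples of conflicting labels into scenarios is a known way to reduce from Label Cover; see [12]. Our gadget uses longer tuples and larger budgets, so that the exponentially large alphabet of Moshkovitz and Raz [15] does not enter $k$.

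*Tools.* Our SoS bound uses a theorem of Kothari, Mori, O'Donnell and Witmer [14]. Random constraints built from codes were used for polynomial SoS gaps in [5]. Our filtering step follows Charikar et al. [6]. Lemma B.3 adapts the container method [4, 13, 16], and its two-sided form is inspired by Yannakakis's clique versus independent set protocol [17].

## 3 Preliminaries

The input is a set $X$ of $n$ points with a metric $d$, where points may coincide. It is partitioned into colors $X_a$ with integer budgets $z_a\ge0$. The exponent $p\ge1$ is fixed. A solution opens at most $k\le n$ centers in $X$, discards some points, and pays the $p$-th power of the distance from each other point to its nearest center. Allowing centers in an ambient space changes the optimum by a factor of at most $2^p$.

A solution has *violation* $\beta$ if it discards at most $\beta z_a$ points of each color $a$. $OPT$ is the least cost with violation 1. An *$(\alpha,\beta)$-approximation* has violation $\beta$ and cost at most $\alpha\cdot OPT$.

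Suppose the points occupy a set $V$ of locations, with $n_{av}$ points of color $a$ at $v$. Let $Y_v$ indicate that $v$ has no center. Then $OPT=0$ exactly when the following system is solvable:

$$Y_v^2=Y_v,\qquad \sum_vY_v\ge |V|-k,\qquad \sum_v n_{av}Y_v\le z_a\quad\text{for all }a. \tag{Z}$$

A *pseudo-expectation of degree $D$* for (Z) is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$. It has $\tilde{\mathbb E}[1]=1$ and respects $Y_v^2=Y_v$. It also satisfies $\tilde{\mathbb E}[gP^2]\ge0$ whenever $\deg(gP^2)\le D$ and $g$ is 1 or the slack of an inequality. These functionals are the feasible points of the degree-$D$ SoS relaxation.

Logarithms are in base 2, and $x_+=\max(x,0)$. We often use the Chernoff bound for a sum $Z$ of independent indicators:

$$\Pr[Z\ge t]\le2^{-t}\quad\text{if } t\ge6\,\mathbb E Z. \tag{1}$$

## 4 Lower Bounds

Both bounds hold for every $p\ge1$, on the real line, with all colors of equal size and equal budget. They separate zero cost from positive cost, so they apply to every approximation factor $\alpha$.

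**Theorem 4.1.** *There is a constant $\delta>0$ such that, under ETH, no polynomial-time algorithm distinguishes instances with $OPT=0$ from instances in which every solution of violation $k^\delta$ has positive cost. Under randomized ETH, the same holds for randomized algorithms.*

This gap problem is not NP-hard unless NP has quasi-polynomial algorithms. Indeed, Doerr's algorithm solves it when $k\ge(\log n)^{2/\delta}$, and otherwise exhaustive search takes quasi-polynomial time.

**Theorem 4.2.** *For every $\epsilon\in(0,1/4)$ there are instances, with $k$ arbitrarily large, such that (i) every solution of violation $k^{1/4-\epsilon}$ has positive cost, and (ii) system (Z) has a pseudo-expectation of degree at least $(\log n)^{1+\epsilon/2}$.*

The relaxation of this degree has superpolynomial size. Thus no polynomial-size level of the hierarchy can be rounded with an exponent below $1/4$.

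## 5 FairSieve: an Algorithm with Fourth-Root Violation

### 5.1 The algorithm

We assume that $k$ exceeds a large constant, since otherwise we can try all sets of centers. Put

$$\beta=\lceil k^{1/4}\rceil,\qquad \ell=\lceil\log 32k\rceil,\qquad L=\lceil\log n\rceil,\qquad s=\lceil L/\ell\rceil .$$

A set of $2k$ elements has $n^{O(1)}$ subsets of size $O(s)$.

For a guess $B>0$ of the cost, we use the following LP. Its variables $x_{ij},y_i,o_j$ lie in $[0,1]$, and $C_j=\sum_i d(i,j)^px_{ij}$. We write $y(U)=\sum_{i\in U}y_i$, and likewise for $o$ and $C$.

$$y(X)\le k,\qquad x_{ij}\le y_i,\qquad \sum_ix_{ij}+o_j=1,\qquad o(X_a)\le z_a,\qquad C(X)\le B .$$

FairSieve runs the ellipsoid method. Given a feasible point, it either rounds the point or finds a valid inequality that the point violates.

*Choosing the sites.* Discard every $j$ with $o_j>1/16$. Scan the other points by increasing $\rho_j=(16C_j)^{1/p}$. Attach $j$ to an existing site within distance $4\rho_j$ if there is one. Otherwise make $j$ a site, attached to itself.

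If there are at most $k$ sites, open them all. Otherwise there are $k+\Delta$ sites, and we must close $\Delta\ge1$ of them. Let $D_v$ be the distance from site $v$ to the nearest other site. Define:

- the *ball* $U_v=\{i:d(i,v)<D_v/2\}$ and the *deficit* $u_v=(1-y(U_v))_+$;
- the *core* $G_v$, consisting of the points attached to $v$ within distance $D_v/4$;
- the *price* $\pi_v=(D_v/4)^p$ of each point in the core.

*Forming the buckets.* Two-color a minimum spanning tree of the sites. Keep the side with larger total deficit, and within it the sites with $u_v\ge1/(8k)$. Let $\lambda_v$ be the least number $2^iB/k$, with $i\ge0$ an integer, that is at least $2C(G_v)/u_v$. Let $q_v$ be the power of two with $1/q_v\le u_v<2/q_v$. A *bucket* $V$ consists of the kept sites with the same pair $(\lambda,q)$.

A *plan* for $v\in V$ is a set $R_v\subseteq G_v$ with $\pi_v|G_v\setminus R_v|\le\lambda$. A set $S\subseteq V$ is *$b$-closable* if its sites have plans that together contain at most $bz_a$ points of each color $a$. It is *feasible* if it is 1-closable. A nonempty $W\subseteq V$ is *thin* if all its feasible subsets have size at most $|W|/(8q)$.

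*Rounding or cutting.* The main step is the following routine.

**Lemma 5.1.** *For every bucket $V$, we can find in expected polynomial time either a thin set $W\subseteq V$, or a set $S\subseteq V$ of $r=\lceil8|V|/q\rceil$ candidates and a set $R\subseteq X$ such that*

$$|R\cap X_a|=O(\beta\ell^2)\,z_a\ \text{ for all }a,\qquad \sum_{v\in S}\big(\pi_v|G_v\setminus R|-2\lambda\big)_+\le\lambda/k^2 .$$

If some bucket gives a thin set $W$, we return the cut

$$\sum_{v\in W}\big(1-y(U_v)-C(G_v)/\lambda\big)\le |W|/(8q). \tag{2}$$

Otherwise we discard all the sets $R$, close the $\Delta$ candidates with smallest $\lambda_v$, and open the other sites.

*Where the exponent comes from.* Ignore factors polylogarithmic in $k$, and note that $rq=O(k)$. Closing the whole bucket gives violation $q$. Random sampling gives $\log n$, and exhaustive search in small batches gives $1+r/\log n$. The best of these three is only $k^{1/3}$. Our container step gives $\beta+r/(\beta\log n)+q/\beta$, which is $O(k^{1/4})$ whenever the other three all exceed $k^{1/4}$.

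### 5.2 Theoretical guarantees

**Theorem 5.2.** *For every fixed $p\ge1$, in any metric and with any number of colors, FairSieve returns an $\big(O(1),\,O(k^{1/4}\log^4 (2k))\big)$-approximation in expected polynomial time.*

The same routine rounds the SoS relaxation.

**Theorem 5.3.** *There is a constant $K$ such that, for all large $k$, if (Z) has a pseudo-expectation of degree $K\log n$, then some solution of violation $O(k^{1/4}\log^4k)$ has cost zero.*

By Theorems 4.2 and 5.3, the worst-case violation gap of degree-$K\log n$ SoS has exponent exactly $1/4$ in $k$.

## 6 Conclusions

The violation $3k+2$ can be lowered to $k^{1/4+o(1)}$. SoS relaxations of polynomial size cannot improve this exponent, and under ETH no polynomial-time algorithm reaches $k^{o(1)}$. It remains open whether ETH alone forces the exponent $1/4$. Our algorithm has large constants, and a practical algorithm with sublinear violation would also be of interest.

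## A Lower Bounds: Analysis

### A.1 From local tests to colors

A *test system* consists of a set $V$ of items, a target $r<|V|$, and a set of tests. Each test $u$ has a scope $V_u\subseteq V$ and between 1 and $Q$ *patterns*, which are subsets of $V_u$.

Given an integer $\beta\ge1$, put $z=\lceil\log Q\rceil+1$, $m=2\beta z$ and $k=|V|-r$. Place the items at distinct locations on the line. Consider every test $u$ and every sequence $T\in V_u^m$ that has at most $z$ terms in each pattern of $u$, counting repetitions. For each such pair, create a color with budget $z$ and one point on each term of $T$.

An item that receives no point needs no center. Deleting its variable from (Z) preserves pseudo-expectations, because $1-Y_v=(1-Y_v)^2$.

**Lemma A.1.** *(a) If $I\subseteq V$ has size $r$ and $I\cap V_u$ is a pattern of $u$ for every test $u$, then $OPT=0$.*

*(b) If some solution of violation $\beta$ has cost zero, then there is $S\subseteq V$ of size $r$ with the following property. For every test $u$ and every probability distribution $\nu$ on $S\cap V_u$, some pattern $P$ of $u$ has $\nu(P)>1/(12\beta)$.*

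*Proof.* For (a), open $V\setminus I$. Each color has at most $z$ points on $I$.

For (b), let $S$ consist of $r$ items without a center. All points on $S$ are discarded. Suppose the property fails for $u$ and $\nu$, and draw $m$ independent terms from $\nu$. Each pattern contains at most $z/6$ terms in expectation. By (1), the probability that some pattern contains $z$ or more terms is at most $Q2^{-z}<1$. Hence some color has all its $2\beta z$ points on $S$, which contradicts the violation bound. □

### A.2 Proof of Theorem 4.1

A Label Cover instance is a bipartite graph with edge set $E$, a left alphabet $\Sigma_A$, a right alphabet $\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint.

**Theorem A.2** (Moshkovitz and Raz [15]). *Let $\eta>0$, possibly depending on $N$. A 3SAT formula of size $N$ can be reduced to Label Cover with $|E|\le N^{1+o(1)}\mathrm{poly}(1/\eta)$, $\log|\Sigma_A|\le\mathrm{poly}(1/\eta)$ and $|\Sigma_B|\le\mathrm{poly}(1/\eta)$, in time polynomial in $N$, $|E|$ and the alphabet sizes. If the formula is satisfiable, all edges can be satisfied. Otherwise at most an $\eta$ fraction can.*

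Take $\eta=N^{-\gamma}$, with a constant $\gamma\in(0,1/4]$ so small that $|E||\Sigma_B|\le N^2$ and $\log|\Sigma_A|\le N^{1/4}$ for large $N$. Put $\beta=\lfloor N^{\gamma/2}/12\rfloor$, and let $v(e)$ denote the right endpoint of $e$.

*Construction.* The items are $V=E\times\Sigma_B$, and $r=|E|$. Each left vertex $u$ is a test, whose scope consists of the items $(e,b)$ with $v(e)$ adjacent to $u$. Each label $\sigma\in\Sigma_A$ gives one pattern. It consists of the items $(e,b)$ in the scope such that $\pi_f(\sigma)=b$ for every edge $f$ between $u$ and $v(e)$.

Here $m=O(N^{3/8})$, so the clustering instance is built in time $2^{o(\sqrt N)}$. Also $k\le N^2$, so $k^{\gamma/5}\le\beta$ for large $N$.

*Completeness.* Given a labeling that satisfies all edges, apply Lemma A.1(a) to the items $(e,b)$ where $b$ is the label of $v(e)$.

*Soundness.* Suppose a solution of violation $\beta$ has cost zero, and take $S$ from Lemma A.1(b). Let $S_v=\{(e,b)\in S:v(e)=v\}$, and let the *list* of $v$ be the set of labels occurring in $S_v$.

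A pattern contains at most one label at $v$. Applying the lemma to the uniform distribution on one item per label shows that each list has fewer than $12\beta$ labels.

Let $\mu_{uv}$ be the number of edges between $u$ and $v$. In test $u$, give each item of $S_v$ weight $\mu_{uv}/\deg v$. The total weight over all tests is $|S|=|E|$. By the lemma, we can choose labels $\sigma_u$ whose patterns capture total weight more than $|E|/(12\beta)$.

The pattern of $\sigma_u$ contains at most $\deg v$ items of $S_v$, so it captures weight at most $\mu_{uv}$ there. If it captures any, all $\mu_{uv}$ edges send $\sigma_u$ into the list of $v$. Thus more than $|E|/(12\beta)$ edges send their left label into the list of their right endpoint. Choosing right labels uniformly from the lists satisfies, in expectation, more than a $1/(144\beta^2)\ge\eta$ fraction of the edges. So the formula is satisfiable.

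With $\delta=\gamma/5$, a polynomial-time distinguisher would decide 3SAT in time $2^{o(\sqrt N)}$. By the sparsification lemma [10], this contradicts ETH, or randomized ETH if the distinguisher is randomized. □

### A.3 Proof of Theorem 4.2

We use the following form of the main result of [14] (the framework of their Section 2, with $\zeta=1/2$).

**Theorem A.3** (Kothari et al. [14]). *Consider a CSP with $r$ variables over a finite alphabet and constraints of arity $K\ge\tau\ge3$. Suppose the satisfying assignments of each constraint support a $(\tau-1)$-wise uniform distribution. Let $2K\le J\le r/2$. Suppose every edge-induced subgraph of the constraint–variable incidence graph, with $j\le2J$ constraints, $v$ variables and $e$ edges, has $2(e-v)\le(\tau-1/2)j$.*

*Then there is a pseudo-expectation of degree $\Omega(J)$ on the indicators of variable–value pairs. It satisfies, as polynomial identities, that each variable has exactly one value and that every constraint holds. The implied constant is absolute.*

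*Construction.* Fix the constants $t=\lceil3/\epsilon\rceil$, $C=\lceil4/\epsilon\rceil$ and $\tau=2tC+1$. For a large prime $q$, put

$$M=\lceil q^{2+2\epsilon}\rceil,\qquad r=Mq,\qquad J=\lceil q^{1+\epsilon}\rceil,\qquad\beta=\lceil q^{1-2\epsilon}\rceil .$$

Take $r$ variables with values in $\mathbb F_q$. Draw $t$ independent uniform partitions of them into $M$ numbered blocks of size $q$. In each block $u$, give its variables $x$ distinct indices $i_{u,x}\in\mathbb F_q$, and draw independent uniform permutations $\psi_{u,x}$ of $\mathbb F_q$. Block $u$ allows the assignments

$$x\mapsto\psi_{u,x}\big(f(i_{u,x})\big),\qquad f \text{ a polynomial over }\mathbb F_q\text{ of degree at most }\tau-2 .$$

A uniform $f$ gives a $(\tau-1)$-wise uniform assignment.

The items are the $rq$ variable–value pairs, and the target is $r$. Each block is a test. Its scope is its $q^2$ pairs, and its patterns are its $Q=q^{\tau-1}$ allowed assignments. For large $q$, the resulting instance has $k\le2q^{4+2\epsilon}$ and hence $\beta\ge k^{1/4-\epsilon}$. Also $n\le m\,tMq^{2m}$, so $\log n=O(\beta\log^2q)\le q$.

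We show that each of (i) and (ii) holds with probability $1-o(1)$.

*Property (i).* Suppose a solution of violation $\beta$ has cost zero, and take $S$ from Lemma A.1(b). Apply the lemma repeatedly to the uniform distribution on the uncovered items. This covers each $S\cap V_u$ with $\Lambda=\lceil12\beta\ln 2r\rceil\le q^{1-\epsilon}$ patterns.

Now fix the partitions, a set $S$ of $r$ items, and a list of $\Lambda$ polynomials for each block. The list of $u$ takes at most $\Lambda$ values at $i_{u,x}$. If $S$ has $h$ values at $x$, their images under $\psi_{u,x}$ include all $h$ with probability at most $(\Lambda/q)^h$. Each item lies in $t$ scopes and the permutations are independent. So the lists cover $S$ in every block with probability at most $(\Lambda/q)^{tr}\le q^{-3r}$.

There are at most $(\mathrm eq)^r$ choices of $S$, and at most $q^{\tau\Lambda tM}\le q^r$ choices of lists. Property (i) therefore fails with probability at most $(\mathrm e/q)^r$.

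*Property (ii).* We claim that, for every set of $j\le2J$ blocks, fewer than $Cj$ variables lie in two or more of them. In one partition, $h$ given variables all lie in the chosen blocks with probability at most $(j/M)^h$. We take a union bound over the blocks, over $Cj$ variables, and over two partitions for each variable. The claim fails for a given $j$ with probability at most

$$(tM)^j\binom r{Cj}\left(\frac{t^2j^2}{M^2}\right)^{Cj}\le\left[tM\left(\frac{\mathrm e\,t^2qj}{CM}\right)^{C}\right]^j .$$

Since $qj/M=O(q^{-\epsilon})$, the bracket is $O(q^{2+2\epsilon-4})$. The sum over $j\ge1$ is $o(1)$.

When the claim holds, every subgraph in Theorem A.3 has $2(e-v)\le2tCj=(\tau-1)j$. We obtain a pseudo-expectation of degree $\Omega(J)$. Use its indicators as the variables $Y$, so that $\sum Y=r$ holds as an identity.

It remains to check the budget inequalities. Let $g$ be the slack of a color from block $u$. For an assignment $\sigma$ to that block, let $\chi_\sigma$ be its indicator monomial, of degree $q$. Then

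$$\tilde{\mathbb E}[gP^2]=\sum_\sigma g(\sigma)\,\tilde{\mathbb E}[(\chi_\sigma P)^2].$$

The terms of forbidden assignments vanish, and allowed assignments have $g(\sigma)\ge0$ by the definition of the colors. So (Z) has a pseudo-expectation of degree $\Omega(J)-2q\ge(\log n)^{1+\epsilon/2}$. □

## B FairSieve: Analysis

### B.1 Sites and buckets

**Lemma B.1.** *There are at most $2k$ sites and $O(\ell^2)$ buckets. Each bucket has $8\le q<16k$ and $\lambda\le32kB$, and is $2q$-closable. Over all sites in buckets, $\sum u_v\ge\Delta/4$ and $\sum u_v\lambda_v\le5B$. If $W$ is thin, then (2) holds for all integral LP points and fails for the current point.*

*Proof.* The balls are disjoint and $D_v>4\rho_v$. Markov's inequality gives $y(U_v)\ge1-\frac1{16}-\frac1{16}$. So there are at most $2k$ sites, and $u_v\le1/8$. The bounds on $q$, on $\lambda$ and on the number of buckets follow from $u_v\ge1/(8k)$.

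All deficits sum to at least $\Delta$. The kept sites therefore have total deficit at least $\Delta/2-1/4\ge\Delta/4$. Moreover $u_v\lambda_v\le4C(G_v)+u_vB/k$, which sums to at most $5B$.

A point $j\in G_v$ is at distance at least $D_v/4$ from everything outside $U_v$. So every LP point satisfies

$$C_j\ge\pi_v\big(1-y(U_v)-o_j\big). \tag{3}$$

For the current point, put $R_v=\{j\in G_v:o_j\ge u_v/2\}$. By (3), $\pi_v|G_v\setminus R_v|\le2C(G_v)/u_v\le\lambda$, so $R_v$ is a plan. Its points have $o_j\ge1/(2q)$, so the bucket is $2q$-closable.

For an integral point, each term of (2) is at most 1. It is positive only if $y(U_v)=0$ and $C(G_v)<\lambda$. In that case, by (3), the outliers in $G_v$ form a plan. The sites with positive terms thus form a feasible set, and (2) holds. For the current point, each term is at least $u_v/2\ge1/(2q)$, and (2) fails. □

Fix a bucket $V$. Subsets of $b$-closable sets are $b$-closable, and the parameters $b$ add under unions. A plan for $v$ is any subset of $G_v$ with at least $t_v=(|G_v|-\lfloor\lambda/\pi_v\rfloor)_+$ points.

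Call $\xi\in[0,1]^V$ *fractionally feasible* if there is $o'\ge0$ with

$$o'_j\le\xi_v\ \ (j\in G_v),\qquad o'(G_v)\ge t_v\xi_v,\qquad o'(X_a)\le z_a .$$

The indicator vector of a feasible set is fractionally feasible.

**Lemma B.2.** *For an integer $b$, we can test $b$-closability and find the plans in polynomial time. If $\xi$ is fractionally feasible, then $\{v:\xi_v\ge1/b\}$ is $b$-closable.*

*Proof.* This is a flow problem. Site $v$ must send $t_v$ units through the points of $G_v$, each of capacity 1, to their colors, of capacities $bz_a$. For the second statement, the values $o'_j/\xi_v$ give a fractional flow meeting the demands. An integral flow then exists too. □

### B.2 Containers

Put $\theta=8\ell^2/\beta$, which is at most $1/64$ for large $k$. For $W\subseteq V$, we classify the feasible sets $A\subseteq W$ of size at most $4s+1$ by downward induction. Those of size $4s+1$ are *rich*. For smaller $A$, let

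$$\Gamma_W(A)=\{v\in W\setminus A:\ A\cup\{v\}\text{ is feasible and rich}\}.$$

Then $A$ is *rich* if $|\Gamma_W(A)|\ge\theta|W|$, and *poor* otherwise. The *container* of a poor set $A$ is $K(A)=A\cup\Gamma_W(A)$, which has size at most $4s+\theta|W|$. All of this is computable in polynomial time.

**Lemma B.3.** *For each $V'\subseteq V$ there is a family $\mathcal W$ of at most $2^{\beta s/2}$ subsets of $V'$ with the following property. Given a nonempty $T\subseteq V'$ with no feasible subset larger than $4s$, we can compute in polynomial time a set $W\in\mathcal W$ with $T\subseteq W$ in which $\emptyset$ is poor. Every feasible subset of this $W$ lies in a container.*

*Proof.* Start with $W=V'$. While $\emptyset$ is rich in $W$, take a maximal rich subset $A$ of $T$, delete $\Gamma_W(A)$ from $W$, and recompute the classification. We have $|A|\le4s$, so each step deletes at least a $\theta$ fraction of $W$. By maximality, it deletes no element of $T$.

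There are at most $\ell/\theta$ steps. Each is determined by its set $A$, for which there are fewer than $2^{4s\ell}$ choices. So the family $\mathcal W$ of possible outcomes, over all $T$, has size at most $2^{4s\ell^2/\theta}=2^{\beta s/2}$.

Let $I$ be a feasible subset of the final $W$, and take a maximal poor subset $A$ of $I$. For each $v\in I\setminus A$, the set $A\cup\{v\}$ is feasible and rich. Hence $I\subseteq K(A)$. □

### B.3 Proof of Lemma 5.1

**Case 1: $q\le\beta$.** The bucket is $2\beta$-closable and $r\le|V|$. Return any $r$ sites with their plans.

In the other cases $q>\beta$. We collect disjoint closable sets in rounds, until we have at least $r$ sites, and then return $r$ of them with their plans. At the start of a round, fewer than $8|V|/q\le|V|/2$ sites have been collected. So the set $V'$ of remaining sites has $|V'|>|V|/2$.

**Case 2: $q>\beta$ and $r\le\beta s\ell^2$.** In each round, find a largest feasible $F\subseteq V'$ of size at most $s$. If $|F|<s$ and $|F|\le|V'|/(8q)$, then $V'$ is thin and we return it. Otherwise collect $F$, which has $|F|=s$ or $|F|>|V|/(16q)$. There are at most $\lceil r/s\rceil+128=O(\beta\ell^2)$ rounds, as required.

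**Case 3: $q>\beta$ and $r>\beta s\ell^2$.** Here $r\le16|V|/q\le32k/q$.

If some singleton is infeasible, it is thin and we return it. Otherwise, for each $v$, intersect its plan from Lemma B.1 with a plan witnessing that $\{v\}$ is feasible. Call the result $R_v$. Let $w_{av}=|R_v\cap X_a|/z_a$, taken to be 0 if $z_a=0$. Then

$$\pi_v|G_v\setminus R_v|\le2\lambda,\qquad w_{av}\le1,\qquad\sum_{v\in V}w_{av}\le2q .$$

For each feasible $F\subseteq V$, fix witnessing plans. Let $\kappa_a(F)$ be the total price of the color-$a$ points in the cores of $F$ that lie outside these plans. Thus $\sum_a\kappa_a(F)\le|F|\lambda$. These quantities are used only in the analysis.

We now describe one round.

*Sampling.* For $h=2,4,\dots,2^\ell$, let $V_{a,h}=\{v\in V':1/h<w_{av}\le2/h\}$, so that $|V_{a,h}|\le2qh$. Form $S$ by including each site of $V'$ independently with probability $128/q$. Call $(a,h)$ *overloaded* if $|S\cap V_{a,h}|\ge\beta h$. By (1), this has probability at most $2^{-\beta h}$.

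Each of the following events has probability $1-o(1)$ as $k$ grows.

- **(E1)** $|S|\ge2r$. This follows from $\mathbb E|S|\ge4r$ and the lower-tail Chernoff bound.
- **(E2)** Every overloaded pair has $\beta h\le4L$. This follows from a union bound over at most $n\ell$ pairs.
- **(E3)** $\Xi\le\lambda/k^2$, where
$$\Xi=2k\sum_{(a,h)\text{ overloaded}}\ \ \sum_{F\text{ feasible},\,|F|=2h}\kappa_a(F).$$
Indeed, $\mathbb E\,\Xi\le2k\sum_h2^{-\beta h}(2k)^{2h}\,2h\lambda\le\lambda/k^3$, and Markov's inequality applies.
- **(E4)** Every $W\in\mathcal W$ with $|S\cap W|\ge\beta s$ has $|W|>\beta sq/768$. The family $\mathcal W$ of Lemma B.3 does not depend on $S$. So by (1), the failure probability is at most $2^{\beta s/2}2^{-\beta s}$.

We assume these events below. The algorithm checks (E1), (E2) and the consequences of (E3) and (E4) that it uses, and samples again if a check fails.

*Pruning.* Start with $S'=S$ and $T=\emptyset$. If $|S'\cap V_{a,h}|\ge\beta h$, the *head* of $(a,h)$ consists of the $\beta h$ sites of highest price in this intersection. A head is *sparse* if it has no feasible subset of size $2h$. By (E2), $2h\le8L/\beta\le s$, so this can be tested in polynomial time. While $|T|<\beta s$ and some head is sparse, move that head from $S'$ to $T$.

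*First outcome: $|T|<\beta s$.* Then no head is sparse, and $|S'|\ge2r-\beta s\ge r$. We build $R$ as follows. For each $(a,h)$, include $R_v\cap X_a$ for all $v$ in its head, or for all $v\in S'\cap V_{a,h}$ if it has no head. Also include $R_v\cap X_a$ whenever $w_{av}\le2^{-\ell}$. This gives $|R\cap X_a|\le(2\beta\ell+1)z_a$.

We bound the total price of the points of $\bigcup_{v\in S'}R_v$ left outside $R$. Consider a pair $(a,h)$ with a head, and let $\pi$ be the least price in that head. The pair is overloaded, and the points it leaves out have total price at most $2kz_a\pi$.

The head contains a feasible set $F$ of size $2h$. The cores of $F$ hold more than $2z_a$ points of color $a$, and its plans contain at most $z_a$ of them. Hence $\kappa_a(F)\ge z_a\pi$. Summing over pairs, the price left out is at most $\Xi\le\lambda/k^2$. We forget the earlier rounds and return $R$ with any $r$ sites of $S'$.

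*Second outcome: $|T|\ge\beta s$.* By (E2), $|T|\le\beta s+4L\le2\beta s$. A feasible set contains less than a $2/\beta$ fraction of each sparse head, so it contains at most $4s$ sites of $T$. Since some pair is overloaded, (E2) also gives $2\beta\le4L$, and therefore

$$s\ge\beta/(2\ell). \tag{4}$$

Apply Lemma B.3 to obtain $W\supseteq T$. By (E4), $|W|>\beta sq/768$. In particular $\theta|W|\ge4s$, so every container has size at most $2\theta|W|$.

For each container, maximize $\sum_v\xi_v$ over the fractionally feasible vectors supported on it. If every optimum is at most $|W|/(8q)$, then $W$ is thin and we return it.

Otherwise, take $\xi$ with a larger sum. Its coordinates below $1/(32\theta q)$ contribute at most $|W|/(16q)$. Group the others by the power of two $b$ with $1/b\le\xi_v<2/b$. We have $1\le b\le64\theta q<16k$, so there are at most $\ell$ groups. Some group has mass more than $|W|/(16q\ell)$, and hence size at least

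$$\frac{b|W|}{32q\ell}=\Omega\!\left(\frac{b\,\beta s}{\ell}\right).$$

By Lemma B.2 this group is $b$-closable. We collect it and end the round.

*Total violation.* The rounds before the last collect fewer than $r$ sites in total, and $r\le32k/q\le32\beta^3$. By (4), their parameters $b$ sum to $O(r\ell/(\beta s))=O(\beta\ell^2)$.

For the last round, (4) gives $q\le32k/r\le32\beta^4/(\beta s\ell^2)\le64\beta^2/\ell$. So its parameter is $b\le64\theta q=O(\beta\ell)$. The collected sites are therefore $O(\beta\ell^2)$-closable. There are at most $r$ rounds, and each takes expected polynomial time. □

### B.4 Proof of Theorem 5.2

Suppose first that no bucket returns a thin set. The violation is $16+O(\ell^2)\cdot O(\beta\ell^2)=O(k^{1/4}\log^4k)$.

Give each candidate of bucket $V$ the weight $4\sum_{v\in V}u_v/r$, which is at most 1. By Lemma B.1, the weights sum to at least $\Delta$, and the weighted sum of the $\lambda_v$ is at most $20B$. So there are at least $\Delta$ candidates, and the $\Delta$ that we close satisfy $\sum\lambda_v\le20B$.

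In a minimum spanning tree, each site is adjacent to one of its nearest neighbors. All closed sites lie on one side of the tree, so each closed site $v$ has an open site at distance $D_v$. A retained point $j$ attached to $v$ falls into one of three cases.

- If $v$ is open, $j$ pays at most $(4\rho_j)^p=O(C_j)$. This also covers the situation with at most $k$ sites.
- If $v$ is closed and $j\notin G_v$, then $D_v<16\rho_j$. So $j$ pays at most $(20\rho_j)^p=O(C_j)$.
- If $v$ is closed and $j\in G_v$, then $j$ pays at most $5^p\pi_v$. By Lemma 5.1, these prices sum to at most $40B+O(\ell^2)\cdot32B/k=O(B)$.

The total cost is $O(B)$.

If instead a thin set is returned, Lemma B.1 shows that (2) separates the current point from all integral LP points. All possible cuts have polynomial bit length. After polynomially many calls, the ellipsoid method [9] therefore either reaches a point that we round, or proves that no integral point exists. The second outcome is impossible when $B\ge OPT$.

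Start with $B$ equal to a small constant times the $p$-th power of the least nonzero distance, so that cost $O(B)$ means cost zero. Double $B$ until the rounding succeeds. Either the first guess succeeds with cost zero, or the successful guess has $B\le2\,OPT$. □

## C Rounding the Sum-of-Squares Relaxation

*Proof of Theorem 5.3.* Set $y=1-\tilde{\mathbb E}Y_v$ at one point of each location $v$. For each point $j$ at $v$, set $o_j=\tilde{\mathbb E}Y_v$ and assign the rest of $j$ to that point. This is an LP point of cost zero. Take $B$ so small that $B/k$ is below every price and cost $O(B)$ means cost zero.

The sites are then distinct locations. The core $G_v$ consists of all points at $v$, and it is the only plan for $v$. So feasibility, integral or fractional, means satisfying the budget inequalities of (Z). By Section B.4, it suffices to show that the routine never returns a thin set.

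Suppose it returns $W$. Put $Z=\sum_{v\in W}Y_v$ and $\mu=|W|/(8q)$. Since $\tilde{\mathbb E}Y_v\ge u_v\ge1/q$, we have $\tilde{\mathbb E}Z\ge8\mu$.

Let $m$ be the least power of two with $m\ge4s\ell$, so $m=O(\log n)$. For $|A|\le m$, write $Y_A=\prod_{v\in A}Y_v$, and note that $\tilde{\mathbb E}Y_A\ge0$. If $\tilde{\mathbb E}Y_A>0$, the vector $\tilde{\mathbb E}[Y_AY_v]/\tilde{\mathbb E}Y_A$ is fractionally feasible and equals 1 on $A$, so $A$ is feasible.

If $\mu<1$, then $W$ has no feasible singleton and $\tilde{\mathbb E}Z=0$, a contradiction. So $\mu\ge1$, and $W$ comes from Case 2 or from the container step of Case 3. In Case 2, call every feasible subset $A$ of $W$ poor and put $K(A)=A$. In both cases:

- $\emptyset$ is poor, and poor sets have size at most $4s$;
- for poor $A$, every fractionally feasible vector has mass at most $\mu$ on $K(A)$;
- for poor $A$ and $v\in W\setminus K(A)$, the set $A\cup\{v\}$ is poor or infeasible.

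Expand $\tilde{\mathbb E}Z^m$ over sequences $(v_1,\dots,v_m)\in W^m$. Only sequences with feasible support contribute. Read such a sequence from left to right, starting with $A=\emptyset$. Step $i$ is *inner* if $v_i\in K(A)$. Otherwise it is *outer*, and we add $v_i$ to $A$. The set $A$ stays poor, so there are at most $4s$ outer steps.

Fix which steps are outer, in one of at most $2^m$ ways. Let $\sigma_i$ be the sum of $\tilde{\mathbb E}[Y_{v_1}\cdots Y_{v_i}]$ over the prefixes consistent with this choice. Conditioning on each prefix gives $\sigma_i\le\mu\sigma_{i-1}$ at an inner step and $\sigma_i\le2k\sigma_{i-1}$ at an outer step. Hence

$$\tilde{\mathbb E}Z^m\le2^m(2k)^{4s}\mu^m\le(4\mu)^m .$$

Repeated use of Cauchy–Schwarz gives $(\tilde{\mathbb E}Z)^m\le\tilde{\mathbb E}Z^m$. So $\tilde{\mathbb E}Z\le4\mu$, which contradicts $\tilde{\mathbb E}Z\ge8\mu$. The argument uses degree $O(m)=O(\log n)$. □
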